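# The Price of Poisoning under Local Differential Privacy Is Grothendieck's Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differential privacy (LDP) amplifies the effect of poisoned reports. Existing defenses limit this effect by shrinking the output space, with guarantees that hold up to constant or logarithmic factors. We ask exactly how small the effect can be made. Suppose that $n$ users hold vectors in the unit ball of $\mathbb R^d$, an attacker rewrites $q$ reports of its choice, and the server estimates the mean along every direction. For $\epsilon\to0$ and $\sqrt{nd}\ll q\ll n\epsilon$, we prove that the minimax error is $(4K_G(d)+o(1))\,q/(n\epsilon)$, where $K_G(d)$ is Grothendieck's constant of order $d$. The optimum is attained by a one-bit protocol in which both the user and the server clip a random projection. In high dimension it is incompatible with optimal variance. For sparse sign vectors, we determine the exact breakdown point at every bounded privacy budget, and show that a minimum-variance randomizer attains it.

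## 1 Introduction

Under LDP, a report depends only weakly on its sender's data. The server must therefore magnify every report, including those written by an attacker.

**Existing Works.** Cheu, Smith and Ullman [2] showed that $q$ corrupted users can cause error $\Omega(q/(n\epsilon))$ in Euclidean mean estimation, and matched this up to logarithmic factors. Zhao et al. [1] proposed Randomized Projection with Clipping (RPC) for $m$-sparse vectors. Their key observation is that, for sign vectors, the clipping bias can be corrected exactly. The clipping threshold can then be lowered to restrict the attacker. For general numerical values, their direct method still needs a threshold that grows with $n$.

**Our Goal.** Once bias is no obstacle, how far can clipping go? That is, what is the least influence that any protocol must grant to a poisoned report? Zhao et al. also find that robustness costs nothing in the clean error rate. We ask whether this remains true at the exact optimum.

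**Our Proposal.** RPC clips the user's projection of its data, but not the server's projection of the direction being estimated. We clip both and correct the resulting nonlinear bias exactly. The expected product of two bounded quantities must then reproduce an inner product, which is the dual form of Grothendieck's inequality. Conversely, we turn each nearly extremal matrix for that inequality into an attack on all protocols.

Our contributions are as follows.

- We find the sharp minimax constant on the Euclidean ball under both contamination models of [1].
- We show that the best poisoning constant of randomizers with variance within a factor $1+\eta$ of optimal is $\Theta(\sqrt{\ln(1/\eta)})$.
- We find the limiting error curve and the breakdown point for sparse sign vectors.

**Table 1.** Error caused by poisoning as $\epsilon\to0$. The last row assumes $1\ll m\ll d$ and holds up to $o(m)$.

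| Data and model | Earlier upper bound | Minimax error (this paper) |
|---|---|---|
| Unit ball, strong | $\tilde O(q/(n\epsilon))$ [2] | $4K_G(d)\,q/(n\epsilon)$ |
| Unit ball, additive | $\tilde O(q/(n\epsilon))$ [2] | $2q/(n\epsilon)$ |
| Sparse signs, strong | $O(q\sqrt{dm\ln n}/(n\epsilon))$ [1] | $\min\{m,\ 2\pi q\sqrt{dm}/(n\epsilon)\}$ |

These constants are exact for answering all linear queries. If the answers must come from a single vector, the lower bounds still hold. The upper bounds then lose at most a factor $\sqrt2$ in $\ell_2$ and $2$ in $\ell_1$.

**Roadmap.** Sections 2 and 3 give the background and the model. Section 4 presents the protocol, and Section 5 states its guarantees. Section 6 treats sparse vectors, and Section 7 constructs optimal attacks. Sections 8 and 9 discuss related work and conclude. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Definition of LDP

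A randomizer $Q$, given by jointly measurable densities, is $\epsilon$-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. We assume $\epsilon=O(1)$ throughout and write
$$c_\epsilon=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad \tau=\frac1{c_\epsilon}.$$
Given $z\in[-1,1]$, *randomized response* outputs $\pm c_\epsilon$ with probabilities $(1\pm\tau z)/2$. It is $\epsilon$-LDP and has mean $z$.

For a signed measure $\Delta$, let $\Delta(g)=\int g\,d\Delta$ and $\mu(\Delta)=\int x\,d\Delta$. Let $\|\Delta\|$ be the total mass of $|\Delta|$, and let $Q\Delta$ be its image under $Q$.

### 2.2 Grothendieck's Constant

Let $B^k$ be the Euclidean unit ball of $\mathbb R^k$. The constant $K_G(k)$ is the least $K$ such that
$$\sum_{s,t}M_{st}\langle u_s,z_t\rangle\le K\|M\|_*,\qquad \|M\|_*:=\max_{f_s,h_t\in[-1,1]}\sum_{s,t}M_{st}f_sh_t,$$
for all real matrices $M$ and all $u_s,z_t\in B^k$. We have $K_G(1)=1$ and $K_G(2)=\sqrt2$ [9]. The sequence is nondecreasing with limit $K_G$, and $1.773\le K_G\le1.7799$ [11].

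## 3 Problem Formulation and Existing Estimators

### 3.1 Problem Formulation

User $i$ holds $x_i\in\mathcal X$, and $\mu=\frac1n\sum_ix_i$. Public randomness $S$ is drawn independently of the data. Given $S$, the users independently send $Y_i\sim Q_i(\cdot|x_i,S)$, where $Q_i$ is $\epsilon$-LDP for every $S$.

The server sees $S$ and the possibly altered reports $Z_1,\dots,Z_n$. It gives an answer $T(u)$ to each query $u\in\mathcal U$, and its loss is
$$\ell(T,\mu)=\sup_{u\in\mathcal U}|T(u)-\langle u,\mu\rangle|.$$
If $T(u)=\langle u,\hat\mu\rangle$, this is $\|\hat\mu-\mu\|_2$ when $\mathcal U$ is the unit sphere, and $\|\hat\mu-\mu\|_1$ when $\mathcal U=\{\pm1\}^d$. General answers can be converted to a vector by a classical argument.

**Lemma 1.** *Each $T$ determines a vector $\hat\mu$ such that, for all $\mu$, $\|\hat\mu-\mu\|_2\le\sqrt2\,\ell(T,\mu)$ in the first case, and $\|\hat\mu-\mu\|_1\le2\ell(T,\mu)$ in the second.*

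### 3.2 Threat Model

**Attacker's goals.** The attacker maximizes the loss. The query $u$ plays the role of the target set in [1, Section 7].

**Attacker's capabilities.** It replaces at most $q$ reports by arbitrary elements of the output space. Under *additive* contamination, the corrupted set $\mathcal C$ is fixed before $S$ is drawn. Under *strong* contamination, it is chosen afterwards.

**Attacker's knowledge.** It knows the data, $S$, and all honest reports.

The *risk* of a protocol is $\mathbb E\sup_Z\ell(T,\mu)$, maximized over datasets, and also over $\mathcal C$ in the additive model. Its infimum over protocols is denoted by $R_{\rm add}$ or $R_{\rm str}$.

### 3.3 Existing Solutions

RPC draws $S_i\in\{\pm1\}^d$, privatizes a clipped value of $\langle x_i,S_i\rangle$, and answers with a multiple of $\sum_iZ_i\langle u,S_i\rangle$. The hemisphere mechanism [6] has a one-bit form that privatizes the sign of a Gaussian projection. In both cases, a strong attacker can select the users with the largest $|\langle u,S_i\rangle|$.

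## 4 Our Proposal

In Sections 4, 5 and 7, $\mathcal X=B^d$ and $\mathcal U$ is the unit sphere.

### 4.1 The Strawman Method

Let $G$ be a standard Gaussian vector and $x$ a unit vector. The user privatizes $\operatorname{sign}\langle x,G\rangle$, and the server multiplies the report by $\operatorname{sign}\langle u,G\rangle$. Every report now has the same influence. However, the product has mean $\frac2\pi\arcsin\langle u,x\rangle$, which no scalar factor can correct.

### 4.2 Two-Sided Clipping with Bias Correction

Let $(F,H)$ be a finitely supported random pair of functions on $\mathbb R^k$. We require that $|H|\le1$, $|F|\le B$, and $F$ is $L$-Lipschitz. For standard Gaussian vectors $\xi,\xi'$ with correlation $\rho\in[-1,1]$, suppose that
$$\psi(\rho):=\mathbb E F(\xi)H(\xi')=\sum_{j\ge1}a_j\rho^j,\qquad \kappa:=a_1-\sum_{j\ge2}j|a_j|>0.\tag{1}$$

**Lemma 2.** *There are numbers $b_j$ with $b_1=1/a_1$ and $\sum_jj|b_j|\le1/\kappa$ such that $\sum_jb_j\psi(\rho^j)=\rho$ on $[-1,1]$.*

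Since $\langle u^{\otimes j},x^{\otimes j}\rangle=\langle u,x\rangle^j$, we can remove the bias by projecting a random tensor power. The next lemma supplies the pairs.

**Lemma 3.** *For every $k$ and $\delta>0$, there is a finitely supported random pair $(F_0,H_0)$ of Lipschitz functions on $B^k$ with $|H_0|\le1$ and $\mathbb EF_0(z)H_0(z')=\langle z,z'\rangle$. It can be chosen to satisfy either one of the following:*

1. *$|F_0|\le K_G(k)+\delta$;*
2. *$\mathbb E|F_0(z)|\le1+\delta$ for every $z$.*

*Let $\operatorname{Clip}(z)=z/\max\{\|z\|_2,\sqrt k\}$. For $k>8$, the pair $(F_0\circ\operatorname{Clip},H_0\circ\operatorname{Clip})$ satisfies (1) with $\kappa\ge1-\sqrt{8/k}$.*

### 4.3 The Complete Algorithm

**Algorithm 1.** Set $\alpha=\sum_j|b_j|$.

1. *Server.* Draw independent seeds $S_i=(F_i,H_i,J_i,G_i)$. Here $(F_i,H_i)$ is a copy of $(F,H)$, $\mathrm P(J_i=j)=|b_j|/\alpha$, and $G_i$ is a $k\times d^{J_i}$ standard Gaussian matrix.
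2. *User $i$.* Round $x_i$ to a random unit vector $x_i'$ with mean $x_i$. Apply randomized response to $H_i(G_i(x_i')^{\otimes J_i})$.
3. *Server.* Answer $T(u)=\frac1n\sum_iZ_if_u(S_i)$, where $f_u(S_i)=\alpha\operatorname{sign}(b_{J_i})F_i(G_iu^{\otimes J_i})$.

The protocol is $\epsilon$-LDP, sends one bit per user, and does not need to know $q$. By Lemma 2, $\mathbb E[Y_if_u(S_i)]=\langle u,x_i\rangle$.

Correcting a nonlinearity with tensor powers is Krivine's method [9]. Naor and Regev [10] showed that, with $k$-dimensional projections, it approaches $K_G$. Algorithm 1 adapts their construction. We use Lipschitz scores and a random power in order to control the error over all queries at once.

## 5 Theoretical Analysis

### 5.1 Estimation Error in Untrusted Environments

Below, $c$ and $C$ denote positive absolute constants.

**Lemma 4.** *Let $B_1=\sup_z\mathbb E|F(z)|$ and $E_n=Cc_\epsilon(B+L\sqrt{kd})/(\kappa\sqrt n)$. The strong and additive risks of Algorithm 1 are at most, respectively,*
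$$\frac{2c_\epsilon B}{\kappa}\frac qn+E_n\qquad\text{and}\qquad\Big(\frac{c_\epsilon B_1}{\kappa}+1\Big)\frac qn+E_n.$$

We consider parameter sequences along which poisoning dominates the sampling error but estimation is still consistent:
$$q/\sqrt{nd}\to\infty,\qquad q/(n\epsilon)\to0.\tag{2}$$
The dimension may be fixed or growing.

**Theorem 1.** *For every $\delta>0$ there is $C_\delta$ such that, for all $n,d,q,\epsilon$, a one-bit protocol has strong risk at most*
$$c_\epsilon\Big[(2K_G(d)+\delta)\frac qn+C_\delta\sqrt{\frac dn}\Big].\tag{3}$$
*Under (2), every protocol has strong risk at least $(2K_G(d)-o(1))(c_\epsilon-1)q/n$. For one-bit protocols, $c_\epsilon-1$ can be replaced by $c_\epsilon$. In particular, if also $\epsilon\to0$, then*
$$R_{\rm str}=(4K_G(d)+o(1))\frac q{n\epsilon}.$$

**Theorem 2.** *Under (2), $R_{\rm add}=(1+o(1))(c_\epsilon+1)\,q/n$.*

The upper bounds are proved in Appendix B and the lower bounds in Section 7.

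**Remark 1.** As $\epsilon\to0$, choosing the victims multiplies the attacker's effect by $2K_G(d)$. The factor $2$ is already present in one dimension. The factor $K_G(d)$ is the entire cost of dimension.

### 5.2 The Cost in Trusted Environments

Call a protocol *$\eta$-efficient* if the following two conditions hold.

- The users have i.i.d. seeds $S_i$ and a common randomizer.
- Some decoder $D$ satisfies, for all unit $x$,
$$\mathbb E[D(S_i,Y_i)|x]=x,\qquad\mathbb E[\|D(S_i,Y_i)\|_2^2|x]\le(1+\eta)\tfrac\pi2c_\epsilon^2d.$$

As $d\to\infty$ and $\epsilon\to0$, the value $\frac\pi2c_\epsilon^2d$ is asymptotically the least possible, and the hemisphere mechanism attains it. The definition constrains only the randomizer. The server may ignore $D$ and use any aggregator.

**Theorem 3.** *Fix a sufficiently small $\eta>0$. Assume (2), $d\to\infty$ and $\epsilon\to0$. The infimum of the strong risk over $\eta$-efficient protocols eventually lies between $c\sqrt{\ln(1/\eta)}\,q/(n\epsilon)$ and $C\sqrt{\ln(1/\eta)}\,q/(n\epsilon)$.*

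Thus no post-processing gives the hemisphere mechanism a poisoning error of $O(q/(n\epsilon))$ uniformly in $d$. The proof is in Appendix C.

## 6 Extension to Sparse Vectors

### 6.1 General Numerical Values

Following [1, Section 6], let
$$\mathcal X=\{x\in[-1,1]^d:\|x\|_0\le m,\ \|x\|_2\le\beta\sqrt m\}.$$

**Corollary 1.** *Under strong contamination, a one-bit protocol outputs a vector with expected $\ell_1$ error*
$$O\Big(d\beta\sqrt{\frac m{n\epsilon^2}}+\frac{q\beta\sqrt{dm}}{n\epsilon}\Big).$$
*For unit queries, if (2) holds, $m\to\infty$ and $\beta,\epsilon\to0$, then $R_{\rm str}=(4K_G+o(1))\,\beta\sqrt m\,q/(n\epsilon)$.*

*Proof.* Rescale (3), and use Lemma 1 and $\|\cdot\|_1\le\sqrt d\|\cdot\|_2$. For the lower bound, fix $k$ disjoint blocks of $\lfloor m/k\rfloor$ coordinates. Consider the subspace of vectors that are constant on each block and zero elsewhere. Its ball of radius $\beta\sqrt m$ eventually lies in $\mathcal X$. Apply Theorem 1 there and let $k\to\infty$. ∎

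The first bound removes a factor $\sqrt{\ln n}$ from the privacy term of [1, Theorem 4], and a factor $\ln n$ from its poisoning term.

### 6.2 Sign Vectors

Now let $\mathcal X=\{x\in\{-1,0,1\}^d:\|x\|_0=m\}$ and $\mathcal U=\{\pm1\}^d$. Let $x$ be uniform on $\mathcal X$. Call $h:\mathcal X\to(0,\infty)$ *admissible* if $\mathbb Eh(x)=1$ and $\max h\le e^\epsilon\min h$. Define
$$A=\max_{h\text{ admissible}}\|\mathbb E[xh(x)]\|_2.$$

**Theorem 4.** *The least worst-case second moment $\mathbb E\|D\|_2^2$ of an unbiased $\epsilon$-LDP estimate $D$ of $x\in\mathcal X$ is $m^2/A^2$. If $m/d\to0$ and $n\epsilon^2m/d^2\to\infty$, then for any sequence $q$,*
$$R_{\rm str}=m\min\Big\{1,\frac{\sqrt{2\pi}\,q}{nA}\Big\}+o(m).$$
*One randomizer attains both optima.*

The condition on $n$ says that the clean error $d\sqrt{m/(n\epsilon^2)}$ is $o(m)$. Answering zero has loss at most $m$, so the breakdown point is $q/n\sim A/\sqrt{2\pi}$. Because the remainder is additive, the theorem gives the leading constant when $q$ is at least a fixed fraction of the breakdown level.

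**Corollary 2.** *If also $m\to\infty$ and $\epsilon\to0$, then $A\sim\tau\sqrt{2m/(\pi d)}$, and the breakdown point is*
$$\frac qn\sim\frac{\epsilon}{2\pi}\sqrt{\frac md}.$$
*The reports of RPC, with threshold $1$ and randomized response, attain the optimal curve when the server uses a bounded score.*

Both results are proved in Appendix D.

## 7 Attack Strategies

**Lemma 5.** *Every $\epsilon$-LDP randomizer has the form $Q(dy|x)=(1+\tau g_y(x))\nu(dy)$, where $|g_y|\le1$ and $\nu$ has mass between $1/(1+\tau)$ and $1/(1-\tau)$. For signed measures $\Delta_s$ of total mass zero,*
$$\sum_s\|Q\Delta_s\|\le\frac1{c'}\sup_{|g|\le1}\sum_s|\Delta_s(g)|.$$
*Here $c'=c_\epsilon-1$ in general, and $c'=c_\epsilon$ if there are two outputs.*

*Proof.* Let $\nu$ have density $\frac12(\sup_xQ(y|x)+\inf_xQ(y|x))$. This gives the representation, and integrating it gives the mass bounds. Then $\|Q\Delta_s\|=\tau\int|\Delta_s(g_y)|d\nu$, and $\tau/(1-\tau)=1/(c_\epsilon-1)$.

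With two outputs, any two values $z,z'$ of $Q(1|\cdot)$ satisfy $|z-z'|\le\tau\min\{z+z',2-z-z'\}\le\tau$. So $Q(1|x)$ is a constant plus $\tau g(x)/2$ with $|g|\le1$, and $\|Q\Delta_s\|=\tau|\Delta_s(g)|$. ∎

We also use two elementary facts.

**Coupling.** Suppose the reports are independent, and their total variation distances to some target laws sum to $\Lambda<q$. Couple each report maximally to its target. By Chebyshev's inequality, more than $q$ reports change with probability at most $\Lambda/(q-\Lambda)^2$. We call the experiment without the budget limit *ideal*.

**Two points.** Let $\sigma$ be a uniform sign independent of the server's ideal view. Suppose the correct answer is $t_0+\sigma r$, and the real and ideal experiments differ with probability $o(1)$. Then the expected error is at least $(1-o(1))r$, because
$$\min\{|t-r|,2r\}+\min\{|t+r|,2r\}\ge2r\quad\text{for all }t.$$

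We draw the data i.i.d. from a random distribution. Replacing its mean by the sample mean costs at most $n^{-1/2}$. Under (2), this is $o(r)$ for every $r$ used below.

### 7.1 Attack under Additive Contamination Model

Fix $\delta>0$, a unit vector $e$, and $\gamma=(1-\delta)q/n$. For a given user and $S$, let $Q_\pm$ be the report laws at $\pm e$. By LDP,
$$N_\pm=\frac{Q_++Q_-}2\pm\frac{Q_+-Q_-}{2\tau}$$
are probability measures. This is the reduction to randomized response used in [2].

Draw a uniform sign $\sigma$, and corrupt each user independently with probability $\gamma$. The corrupted set is independent of $S$ and has size at most $q$ with probability $1-o(1)$. Corrupted users hold $\sigma e$ and report a sample of $N_{-\sigma}$. The other users hold $\pm e$ with mean $\sigma\gamma e/(\tau(1-\gamma))$, which is possible by (2).

Every report then has law $(Q_++Q_-)/2$, regardless of $\sigma$. The data have mean $\sigma\gamma(c_\epsilon+1)e$. The two-point bound and $\delta\to0$ prove the lower bound of Theorem 2. ∎

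### 7.2 Attack under Strong Contamination Model

Fix a small $\delta>0$ and choose $k_0$ with $K_G(k_0)\ge K_G-\delta$. Put $k=\min\{d,k_0\}$ and $K=K_G(k)-\delta$, so that $K\ge K_G(d)-2\delta$. For each of the finitely many possible $k$, fix $M$ and $u_s,z_t\in B^k$ with $\sum M_{st}\langle u_s,z_t\rangle>K\|M\|_*$.

**Finding a cheap direction.** Writing $\delta_z$ for a point mass, let
$$\Delta_s=\tfrac12\sum_tM_{st}(\delta_{z_t}-\delta_{-z_t}).$$
Then $\sum_s\|\mu(\Delta_s)\|_2>K\|M\|_*$, while $\sum_s|\Delta_s(g)|\le\|M\|_*$ whenever $|g|\le1$. Apply Lemma 5 to each user and average. For every $S$, some index $s$ satisfies
$$\frac1n\sum_i\|Q_i\Delta_s\|<\frac{\|\mu(\Delta_s)\|_2}{Kc'}.$$
Set $r=2(1-\delta)Kc'q/n$, which tends to zero. Rescale this $\Delta_s$ to a measure $\Delta=\Delta(S)$ with $\|\mu(\Delta)\|_2=r$. Then
$$\tfrac12\sum_i\|Q_i\Delta\|\le(1-\delta)q.\tag{4}$$

**Hiding its sign.** The data may not depend on $S$, so we use a flat prior. Draw $P$ uniformly from the simplex of distributions on $\{\pm z_t\}$, and draw the data i.i.d. from $P$. Let $P'=P+\sigma\Delta$ for an independent uniform sign $\sigma$.

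Let $\mathcal E$ be the event that both $P'+\Delta$ and $P'-\Delta$ lie in the simplex. Since $r\to0$ and there are finitely many directions, $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, the attacker couples each report from $Q_iP$ to $Q_iP'$. By (4), the budget is exceeded with probability at most $1/(\delta^2q)\to0$.

The event $\mathcal E$ is determined by $(S,P')$. Given $(S,P')$ in $\mathcal E$, the sign $\sigma$ is uniform, because the prior density is constant. The ideal reports have law $\bigotimes_iQ_iP'$, independently of $\sigma$. For $u=\mu(\Delta)/r$, the correct answer is $\langle u,\mu(P')\rangle-\sigma r$.

The risk is therefore at least $(1-o(1))r$. Letting $\delta\to0$ proves both lower bounds of Theorem 1. ∎

## 8 Related Works

### 8.1 Attacks and Defenses

Acharya, Sun and Zhang [3] obtained lower bounds under strong contamination by coupling reports. Chhor and Sentenac [4] studied contaminated batches, and Sun, Imola and He [5] analyzed verification and consistency checks. These works give orders of magnitude. Grothendieck's inequality appears in [4] for a different purpose, the analysis of a semidefinite relaxation.

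### 8.2 Mean Estimation and Linear Queries

Without poisoning, Asi, Feldman and Talwar [7] identified the minimum-variance randomizer on the sphere. Edmonds, Nikolov and Ullman [8] characterized the sample complexity of linear queries through factorization norms. Theorem 3 resembles Hampel's tradeoff between efficiency and sensitivity [13], but it concerns the design of the randomizer and allows every aggregator.

### 8.3 Grothendieck's Inequality

Our upper bound builds on the rounding schemes of [9, 10]. The same factorization of inner products underlies the role of $K_G(d)$ in Bell experiments [12]. To our knowledge, its appearance as a minimax constant for private estimation is new.

## 9 Conclusion

At high privacy, the least influence of a poisoned report on Euclidean linear queries is $4K_G(d)/(n\epsilon)$. Reaching it in high dimension requires extra variance. For sparse sign vectors, optimal variance and the optimal breakdown point are compatible.

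We have not determined the exact constant for a single vector estimate, or for arbitrary messages on the ball at fixed $\epsilon$. Our lower bounds concern non-interactive protocols, and we make no claim about the running time of Algorithm 1.

## A Proofs of Lemmas 1–3

**Lemma 1.** Write $e(\mu)=\ell(T,\mu)$, which we may assume finite. In the relevant norm, $\|\mu-\mu'\|\le e(\mu)+e(\mu')$. A minimizer of $e$ gives the factor $2$, and the factor $1$ if the minimum is zero.

In the remaining Euclidean case, take any finite set of points $\mu$, and let $\hat\mu$ minimize $\lambda=\max_\mu\|\hat\mu-\mu\|_2/e(\mu)$. If $\lambda>0$, then $\hat\mu$ is in the convex hull of the maximizing points. Two of them therefore satisfy $\langle\mu-\hat\mu,\mu'-\hat\mu\rangle\le0$, so
$$\lambda^2(e(\mu)^2+e(\mu')^2)\le\|\mu-\mu'\|_2^2\le2(e(\mu)^2+e(\mu')^2).$$
Thus the balls with centers $\mu$ and radii $\sqrt2e(\mu)$ have the finite intersection property. By compactness they share a point. ∎

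**Lemma 2.** Sequences with norm $\sum_jj|b_j|$ form a Banach algebra under Dirichlet convolution, $(a*b)_l=\sum_{ij=l}a_ib_j$. Its unit is $(1,0,\dots)$. By the Neumann series, $a$ has an inverse $b$ of norm at most $1/\kappa$. Then $b_1=1/a_1$ and $\sum_jb_j\psi(\rho^j)=\sum_l(a*b)_l\rho^l=\rho$. ∎

**Lemma 3.** For $\lambda<1$ close to $1$, choose a finite set $V$ of unit vectors whose convex hull contains $\lambda B^k$. Triangulate the hull with vertices in $V$. The barycentric coordinates $p_v(z)$ of $\lambda z$ are Lipschitz, nonnegative, sum to one, and satisfy $\sum_vp_v(z)v=\lambda z$.

By the definition of $K_G(k)$ and the separation theorem, the matrix $(\langle v,v'\rangle/K_G(k))_{v,v'\in V}$ is an average of sign matrices $(f_vh_{v'})$. For option 1, draw $(f,h)$ accordingly and set
$$F_0(z)=\lambda^{-2}K_G(k)\sum_vp_v(z)f_v,\qquad H_0(z)=\sum_vp_v(z)h_v.$$
For option 2, draw $v$ uniformly from $V$ and set $F_0(z)=|V|p_v(z)/\lambda$ and $H_0(z)=\langle v,z\rangle$.

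In both cases $\psi(\rho)=\mathbb E\langle\operatorname{Clip}\xi,\operatorname{Clip}\xi'\rangle$. So $a_j\ge0$ is the squared norm of the degree-$j$ Hermite component of the odd map $\operatorname{Clip}$. This map is $k^{-1/2}$-Lipschitz, hence $\sum_jja_j=\mathbb E\|\nabla\operatorname{Clip}(\xi)\|_F^2\le1$.

With $\zeta=\|\xi\|_2/\sqrt k$, rotation invariance gives
$$\sqrt{a_1}=\frac{\mathbb E\langle\operatorname{Clip}\xi,\xi\rangle}{\sqrt k}=\mathbb E\min\{\zeta,\zeta^2\}\ge1-\tfrac12\mathbb E|\zeta^2-1|\ge1-\frac1{\sqrt{2k}}.$$
Therefore $\kappa\ge2a_1-1\ge1-\sqrt{8/k}$. ∎

## B Upper Bounds in Theorems 1 and 2

**Proof of Lemma 4.** Let $W_i(u)$ be either $Y_if_u(S_i)$ or $c_\epsilon|f_u(S_i)|$. We claim that, for every fixed $I\subseteq[n]$,
$$\mathbb E\sup_u\Big|\sum_{i\in I}(W_i(u)-\mathbb EW_i(u))\Big|\le\frac{Cc_\epsilon}{\kappa}(B+L\sqrt{kd})\sqrt n.\tag{5}$$
Symmetrize with independent signs $\sigma_i$, and separate the value at one fixed query. This bounds the left side by
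$$2c_\epsilon\alpha B\sqrt n+4\,\mathbb E\sup_u\sum_i\sigma_iW_i(u).$$

Maurer's inequality [14] states that if $|W_i(u)-W_i(u')|\le\|\phi_i(u)-\phi_i(u')\|_2$, then
$$\mathbb E\sup_u\sum_i\sigma_iW_i(u)\le\sqrt2\,\mathbb E\sup_u\sum_i\langle\boldsymbol\sigma_i,\phi_i(u)\rangle,$$
where the $\boldsymbol\sigma_i$ are independent uniform sign vectors. Apply it conditionally on the seeds and reports, with $\phi_i(u)=c_\epsilon\alpha LG_iu^{\otimes J_i}$.

Given the $J_i$ and $\boldsymbol\sigma_i$, the process $\sum_i\langle\boldsymbol\sigma_i,G_iu^{\otimes J_i}\rangle$ is Gaussian. Since $1-\rho^j\le j(1-\rho)$, its increments have variance at most $k(\sum_iJ_i)\|u-u'\|_2^2$. The Sudakov–Fernique inequality bounds its expected supremum by $\sqrt{kd\sum_iJ_i}$. Finally, $\alpha\le\alpha\sqrt{\mathbb EJ_i}\le1/\kappa$ by Lemma 2. This proves (5).

A changed report moves $T(u)$ by at most $2c_\epsilon B/(\kappa n)$, which gives the strong bound. In the additive model, apply (5) to the honest users. The corrupted users contribute at most
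$$\frac1n\sum_{i\in\mathcal C}\big(c_\epsilon|f_u(S_i)|+1\big).$$
Since $\mathcal C$ is fixed, (5) applies again, and $\mathbb E|f_u(S_i)|\le B_1/\kappa$. ∎

**Choice of parameters.** Take $k$ large in terms of $\delta$. For $d>k$, option 1 of Lemma 3 and $K_G(k)\le K_G(d)$ give (3).

For $d\le k$, omit the projection. Take option 1 in dimension $d$, privatize $H_0(x_i)$, and use the score $F_0(u)$. The same proof applies with $\alpha=\kappa=1$ and $\phi_i(u)=c_\epsilon Lu$, since $\mathbb E\|\sum_i\boldsymbol\sigma_i\|_2\le\sqrt{nd}$. Only finitely many dimensions occur, so the constant depends only on $\delta$.

Option 2 gives additive risk at most $((1+\delta)c_\epsilon+1)q/n+C_\delta c_\epsilon\sqrt{d/n}$. Under (2), the last term is negligible. ∎

## C Proof of Theorem 3

### C.1 Upper Bound

Use Algorithm 1 with $k=1$ and $H=\operatorname{sign}$. For $t\ge1$, let $F$ be odd, with $F'=1$ on $[0,t]$ and $F'$ decreasing linearly to $0$ on $[t,t+1]$, after which $F$ is constant. Then we may take $B=t+1$ and $L=1$, and $a_1=\sqrt{2/\pi}\,\mathbb EF'(\xi)\ge1/2$.

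Put $F_1(z)=F(z)-z$. The operator $\partial^2-z\partial$ multiplies the degree-$j$ Hermite component by $-j$. Cauchy–Schwarz gives
$$\sum_{j\ge2}j|a_j|\le\big(\mathbb E(F_1''(\xi)-\xi F_1'(\xi))^2\big)^{1/2}\le Ce^{-t^2/8}.$$
For $t=C\sqrt{\ln(1/\eta)}$, we get $\kappa\ge1/4$ and $\mathrm P(J=1)\ge\kappa/a_1\ge1/(1+\eta)$. The decoder
$$D=\sqrt{\pi/2}\;YG^\top\mathbf 1\{J=1\}/\mathrm P(J=1)$$
shows that the protocol is $\eta$-efficient. Lemma 4 bounds its risk. ∎

### C.2 A Perturbation That Halfspaces Barely Detect

For independent standard normals $\xi,\xi'$, let $h_\rho(\xi)=\mathbb E[\operatorname{sign}(\rho\xi+\sqrt{1-\rho^2}\,\xi')\mid\xi]$.

**Lemma 6.** *For $t\ge1$, there is a signed measure $\lambda$ on $[-\frac12,\frac12]$ of total mass zero with*
$$\int\rho\,d\lambda=1,\qquad\|\lambda\|\le e^{Ct^2},\qquad\mathbb E\Big|\int h_\rho(\xi)\,d\lambda\Big|\le\frac2t.$$

*Proof.* For $f(z)=\sum_jf_jz^j$ analytic in the unit disc, define
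$$\mathcal Lf=\sum_{l\ge0}(-1)^l\frac{2^l\,l!}{(2l)!}t^{2l}f_{2l+1}.$$
Then $\mathcal L1=0$ and $\mathcal Lz=1$. Since $2^ll!/(2l)!\le1/l!$, Cauchy's estimate gives
$$|\mathcal Lf|\le4e^{16t^2}\sup_{|z|\le1/4}|f(z)|.$$

Let $\gamma_j(f)$ be the coefficient of the Chebyshev polynomial $\mathsf T_j(2z)$ in the expansion of $f$ on $[-\frac12,\frac12]$. Each $\gamma_j$ is integration against a measure of norm at most $2$. For $N\ge1$, define $\lambda$ by
$$\int f\,d\lambda=\sum_{j\le N}\gamma_j(f)\,\mathcal L[\mathsf T_j(2z)].$$
It agrees with $\mathcal L$ on $1$ and $z$. Since $|\mathsf T_j(2z)|\le2^j$ for $|z|\le1/4$, we have $\|\lambda\|\le16\cdot2^Ne^{16t^2}$.

The unit disc contains the Bernstein ellipse of parameter $3$ for $[-\frac12,\frac12]$. So if $|f|\le1$ on the disc, then $|\gamma_j(f)|\le2\cdot3^{-j}$ [15, Theorem 8.1]. With $N=\lceil Ct^2\rceil$,
$$\Big|\int f\,d\lambda-\mathcal Lf\Big|\le16e^{16t^2}(2/3)^N\le1/t.$$

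In terms of the monic Hermite polynomials,
$$h_\rho=\sqrt{2/\pi}\sum_{l\ge0}\frac{(-1)^l\rho^{2l+1}}{2^l\,l!\,(2l+1)}\mathrm{He}_{2l+1}.$$
Take any $|\varphi|\le1$ and let $f(z)=\mathbb E\varphi(\xi)h_z(\xi)$. By Parseval and Cauchy–Schwarz, $f$ is analytic and bounded by $1$ on the disc. The Hermite generating function gives
$$\mathcal Lf=\sqrt{2/\pi}\;t^{-1}e^{-t^2/2}\,\mathbb E[\varphi(\xi)\sinh(t\xi)],$$
so $|\mathcal Lf|\le1/t$. Maximizing over $\varphi$ finishes the proof. ∎

### C.3 Lower Bound

**Efficient randomizers are close to halfspaces.** Treat $y=(S_i,Y_i)$ as the output and apply Lemma 5. The mass of $\nu$ is $1+o(1)$. For $x$ uniform on the sphere, put $v_y=\mathbb E[xg_y(x)]$ and $a=\mathbb E|x(1)|\sim\sqrt{2/(\pi d)}$. Then $\|v_y\|_2\le a$.

Unbiasedness gives $1=\tau\int\langle D(y),v_y\rangle d\nu$. Efficiency gives $\int\|D\|_2^2d\nu\le(1+\eta)\frac\pi2c_\epsilon^2d/(1-\tau)$. By Cauchy–Schwarz, $\int\|v_y\|_2^2d\nu\ge(1-o(1))a^2/(1+\eta)$, and hence
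$$\int(1-\|v_y\|_2/a)\,d\nu\le\eta+o(1).$$

Let $\theta_y$ be a unit vector in the direction of $v_y$, and let $e_y(x)=|g_y(x)-\operatorname{sign}\langle\theta_y,x\rangle|$. Then
$$\mathbb E[|\langle\theta_y,x\rangle|e_y(x)]=a-\|v_y\|_2.$$
The event $|\langle\theta_y,x\rangle|\le a\sqrt\eta$ has probability at most $C\sqrt\eta$. Splitting on this event gives, eventually,
$$\int\mathbb Ee_y(x)\,d\nu\le C\sqrt\eta.\tag{6}$$

**The attack.** Let $P_{u,\rho}$ be uniform on the unit vectors $x$ with $\langle u,x\rangle=\rho$, and let $\Delta_u=\int P_{u,\rho}\,d\lambda$. This measure has total mass zero and $\mu(\Delta_u)=u$.

Take $u$ uniform on the sphere. For any unit $\theta$, the Gaussian limit of spherical coordinates and bounded convergence give
$$\mathbb E_u|\Delta_u(\operatorname{sign}\langle\theta,\cdot\rangle)|\to\mathbb E\Big|\int h_\rho(\xi)d\lambda\Big|.$$
The left side does not depend on $\theta$. Moreover, $\mathbb E_uP_{u,\rho}$ is uniform on the sphere. By (6) and Lemma 6,
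$$\mathbb E_u\|Q\Delta_u\|\le\tau\big(2/t+C\sqrt\eta\,e^{Ct^2}+o(1)\big).$$

Choose $t=c\sqrt{\ln(1/\eta)}$. Then some fixed $u$ has $\|Q\Delta_u\|\le C_1\tau/t$, with $C_1$ absolute. Put $r=tq/(C_1\tau n)$ and $P_0=|\Delta_u|/\|\Delta_u\|$. Since $r\to0$, both $P_0\pm r\Delta_u$ are eventually distributions.

Draw the data from $P_0+\sigma r\Delta_u$ and couple the outputs to $QP_0$. The seeds have the same law on both sides, so we couple conditionally on them and change only reports. The expected number of changes is at most $q/2$. The two-point bound gives risk at least $(1-o(1))r$. ∎

## D Proofs of Theorem 4 and Corollary 2

Let $p=m/d$. For admissible $h$, we have $|h-1|=O(\epsilon)$. Since $\mathbb Exx^\top=pI$ and $\mathbb E|x(j)|=p$, the vector $w=\mathbb E[xh(x)]$ satisfies $\|w\|_2=O(\epsilon\sqrt p)$ and $\|w\|_\infty=O(\epsilon p)$. Khintchine's inequality applied to
$$h_0(x)=1+\tau\operatorname{sign}\sum_jx(j)$$
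gives $A\ge\tau\sqrt{p/2}$. Under the asymptotic hypotheses, therefore,
$$A\asymp\epsilon\sqrt p,\qquad\|w\|_\infty=O(A\sqrt p),\qquad nA^2/d\to\infty.\tag{7}$$
We use the mean central limit theorem [16]: a Rademacher sum with coefficient vector $v$ is within Wasserstein distance $C\|v\|_\infty$ of $N(0,\|v\|_2^2)$.

### D.1 The Minimum Second Moment

For any randomizer, $h_y(x)=Q(y|x)/\mathbb E_{x'}Q(y|x')$ is admissible. So $w_y=\mathbb E[x|y]$ has norm at most $A$. An unbiased decoder satisfies
$$m=\mathbb E\langle D,x\rangle=\mathbb E\langle D,w_y\rangle\le A(\mathbb E\|D\|_2^2)^{1/2}.$$

Conversely, take an optimal $h$ and its vector $w$. Output a signed permutation matrix $O$ with density $h(O^{-1}x)$ relative to the uniform law. This is $\epsilon$-LDP. By symmetry, $\mathbb E[Ow|x]$ is a multiple of $x$, and its inner product with $x$ is $A^2$. Hence $D=mOw/A^2$ is unbiased and has squared norm $m^2/A^2$.

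### D.2 Upper Bound

Use this randomizer. Fix $\delta>0$, let $F(z)=\tanh(z/\delta)$, and let $b=\mathbb EF'(\xi)=\mathbb E\xi F(\xi)$. Note that $b\to\sqrt{2/\pi}$ as $\delta\to0$. The score is $f_u(O)=F(\langle u,Ow\rangle/A)$.

Fix $u,x$ and put $\theta=\langle u,x\rangle/m$. For uniform $O$, the pair $(u',x')=(O^{-1}u,O^{-1}x)$ is uniform among pairs with inner product $\theta m$. Since $F$ is odd,
$$\mathbb E[f_u|x]=\mathbb E[(h(x')-1)F(V+W)],$$
where $V$ and $W$ are the contributions to $\langle u',w\rangle/A$ from the support $I$ of $x'$ and from its complement.

Given $x'$, these two variables are independent, $W$ is a Rademacher sum, and $\mathbb E[V|x']=\theta\langle x',w\rangle/A$. Also, $\mathbb EV^2=\mathbb E\|w_I\|_2^2/A^2=p$. By symmetry and the mean central limit theorem,
$$\mathbb E[F(W)|x']=0,\qquad\mathbb E[F'(W)|x']=b+O_\delta(\sqrt p+\|w_I\|_2/A).$$
Expanding $F(V+W)=F(W)+VF'(W)+O_\delta(V^2)$ gives
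$$\mathbb E[f_u|x]=bA\langle u,x\rangle/m+O_\delta(\epsilon p).$$

Answer $T(u)=\frac m{bAn}\sum_if_u(Z_i)$. Its error has three parts.

- The bias is $O_\delta(m\sqrt p)$.
- By Hoeffding's inequality over the $2^d$ queries, the expected sampling error is $O_\delta(m\sqrt{d/(nA^2)})$.
- The attack adds at most $2mq/(bAn)$.

The first two are $o(m)$ by (7). Let $\delta\to0$, and use $T=0$ when the bound $m$ is better.

### D.3 Lower Bound

Fix a small $\delta>0$, and set
$$k=\lceil\delta^{-3}\rceil,\qquad\theta=\min\{1,\sqrt{2\pi}\,q/(nA)\}-5\delta.$$
We may assume $\theta>0$. Draw $u$ uniformly from $\{\pm1\}^d$. Draw the data i.i.d. from the law $P_u$ with density $\prod_j(1+\theta u(j)x(j))$ relative to the uniform law $P_0$. Its mean is $\theta pu$.

**Linearization.** Condition on $S$. Let $\mathbb E_y$ average over a uniform user $i$ and $y\sim Q_iP_0$. The density of $Q_iP_u$ relative to $Q_iP_0$ is
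$$1+\theta\langle u,w_y\rangle+e_y(u),\qquad e_y(u)=\sum_{|I|\ge2}\theta^{|I|}u^I\,\mathbb E[(h_y(x)-1)x^I],$$
where $x^I=\prod_{j\in I}x(j)$. These monomials are orthogonal under $P_0$, with squared norms at most $p^{|I|}$. Bessel's inequality gives $\mathbb E_ue_y(u)^2=O(\epsilon^2p^2)=o(A^2)$.

**Concentrating the cost.** The matrix $\Gamma=\mathbb E_yw_yw_y^\top$ has trace at most $A^2$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $A^2/k$, of which there are at most $k$.

Such a unit eigenvector $z$, with eigenvalue $\lambda$, satisfies $\lambda z=\mathbb E_y[w_y\langle w_y,z\rangle]$. By (7), $\|z\|_\infty=O(\sqrt{kp})$. Hence $\|(I-\Pi)w_y\|_\infty=O(kA\sqrt p)=o(A)$.

Define $N(u)=\mathbb E_y|\langle u,(I-\Pi)w_y\rangle|$. The mean central limit theorem gives $\mathbb E_uN\le(\sqrt{2/\pi}+o(1))A$. The function $N$ is convex and $A/\sqrt k$-Lipschitz, so the Efron–Stein inequality gives $\operatorname{Var}N\le2A^2/k$. With probability at least $1-2\delta-o(1)$ over $u$, therefore,
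$$\theta N(u)+\mathbb E_y|e_y(u)|\le(\theta\sqrt{2/\pi}+2\delta)A.\tag{8}$$

**The attack.** Round $\Pi u$ to a point $v$ in a Euclidean $\delta$-net of size at most $(3\sqrt d/\delta)^k$. For user $i$, form the signed measure with density $1+\theta\langle v,w_y\rangle$ relative to $Q_iP_0$. It has total mass one. The target law is its normalized positive part.

This last step does not increase the $L_1$ distance to any distribution. Indeed, deleting the negative part reduces the distance by the mass of that part, and normalizing costs at most the same amount.

On (8), the expected number of changes is thus
$$\Lambda\le\tfrac n2(\theta\sqrt{2/\pi}+3\delta)A\le\min\{nA,\ q-0.4\,\delta nA\}.$$
Since $nA\to\infty$, the budget is exceeded with probability $o(1)$.

**The error.** For fixed $T$, consider the set of $u$ with $\ell(T,\theta pu)\le(1-\delta)\theta m$. By the triangle inequality, its Hamming diameter is at most $(1-\delta)d$. Kleitman's theorem [17] says that a set of diameter at most $2j<d$ is no larger than a Hamming ball of radius $j$. So this set has probability $e^{-\Omega(\delta^2d)}$.

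The ideal reports depend on $u$ only through $v$. Summing over the polynomially many values of $v$ shows that the ideal loss exceeds $(1-\delta)\theta m$ with probability $1-o(1)$.

Finally, the expected $\ell_1$ distance between the sample mean and $\theta pu$ is at most $\sqrt{dm/n}=o(m)$. The risk is therefore at least $(1-2\delta)(1-\delta)\theta m-o(m)$. Letting $\delta\to0$ proves Theorem 4. ∎

### D.4 Proof of Corollary 2

The choice $h_0$ and the central limit theorem give $A\ge(1-o(1))\tau\sqrt{2p/\pi}$. In the other direction, write an admissible $h$ as its midrange times $1+\tau g$, with $|g|\le1$. This gives
$$A\le\frac\tau{1-\tau}\max_{\|v\|_2=1}\mathbb E|\langle v,x\rangle|.$$

Put $p'=(1+\delta)p$. Let $x'$ have i.i.d. coordinates, each a difference of two independent Poisson variables of mean $p'/2$. The characteristic function of $\langle v,x'\rangle$ is
$$\phi(t)=\exp\Big(-p'\sum_j(1-\cos tv_j)\Big)\ge e^{-p't^2/2}.$$
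Hence
$$\mathbb E|\langle v,x'\rangle|=\frac2\pi\int_0^\infty\frac{1-\phi(t)}{t^2}dt\le\sqrt{2p'/\pi}.$$

Since $m\to\infty$ and $p\to0$, we have $\|x'\|_0\ge m$ with probability $1-o(1)$. On this event, keep $m$ random nonzero coordinates and replace them by their signs. The result is uniform on $\mathcal X$. Conditionally on the magnitudes and the chosen coordinates, this only shrinks the coefficients of a Rademacher sum, so it cannot increase the expected absolute value. Thus $\mathbb E|\langle v,x\rangle|\le(1+o(1))\sqrt{2p'/\pi}$, and $\delta\to0$ gives the formula for $A$.

Section D.2 also applies to $h_0$, with the norm of its own vector $w$ in place of $A$. That vector is proportional to the all-ones vector $\mathbf 1$. The vector $O\mathbf 1$ has density $1+\tau\operatorname{sign}\langle x,\cdot\rangle$ on $\{\pm1\}^d$, which is the law of $\operatorname{sign}(Y_i)S_i$ in RPC with threshold $1$. The scores $\operatorname{sign}(Z_i)\tanh(\langle u,S_i\rangle/(\delta\sqrt d))$ therefore attain the optimal curve as $\delta\to0$. ∎
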